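# Wasserstein Autoencoding by Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn autoencoder rests on an identity of Patrini et al. For non-atomic data and a $\gamma$-Lipschitz decoder, the $p$-Wasserstein distance from the data to the model is the infimum, over any sufficiently rich class of encoders, of the reconstruction error plus $\gamma$ times the $p$-Wasserstein distance in latent space. The existing argument first looks for an encoder that reproduces the prior exactly. This calls for the equality of the Monge and Kantorovich problems and for an inverse of the decoder.

We give a short, self-contained proof that omits this stage. We round the latent code and then move the data point slightly, without changing its distribution, so that the rounded code can be read off from it. The tools are Minkowski's inequality, the intermediate value theorem and conditioning on events of positive probability. The decoder need not be injective, and the spaces need not be complete.

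## 1 INTRODUCTION

A generative autoencoder models a data distribution $P_X$ by drawing a code from a prior $P_Z$ and passing it through a decoder $G$. The resulting distribution $P_G$ is hard to compare with $P_X$ directly, and an encoder is introduced to make the comparison tractable. In Variational AutoEncoders (Kingma and Welling, 2014) it supplies a bound on the likelihood. In Wasserstein AutoEncoders (Bousquet et al., 2017; Tolstikhin et al., 2018) it parametrizes the couplings of an Optimal Transport (OT) problem, subject to the constraint that the encoded data follow the prior.

The main theorem of Patrini et al. (2019) says that nothing is lost when this constraint is replaced by a Wasserstein penalty, weighted by the Lipschitz constant of $G$. It also says that the encoders can be taken from any class of universal approximators. Their proof nevertheless passes through the constrained problem: it takes a nearly optimal transport map from $P_X$ to $P_G$ and composes it with a right inverse of $G$. The existence of that map is a substantial theorem (Pratelli, 2007). Moreover, Lee et al. (2024) observed that the composition need not reproduce the prior, and they repaired this step for injective decoders.

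We prove the theorem without solving the constrained problem.

First, the penalty tolerates a small mismatch in latent space, so we may round all variables to countable sets. Two random variables can be joined along a countable label by elementary conditioning. This replaces both the inverse of the decoder and the triangle inequality for the Wasserstein distance.

Second, a non-atomic data point can store a rounded code. After a small displacement that preserves $P_X$, the code becomes a function of the data point. This replaces the Monge–Kantorovich equality.

Third, the construction leaves the data, the code and the prior sample on one probability space. A single chain of inequalities therefore bounds both terms of the objective, including the error from restricting the class of encoders.

## 2 THE AUTOENCODING IDENTITY

### 2.1 COUPLINGS AND ENCODERS

Let $1\le p<\infty$, and let $\mathcal X$ and $\mathcal Z$ be metric spaces, with both metrics written $d$. Maps and distributions are Borel. We take the spaces to be separable, the usual convention that makes $d$ jointly measurable. Remark B.1 covers non-separable spaces.

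For random elements $U,V$ of the same space, put
$$
D(U,V):=\big(\mathbb E\, d(U,V)^p\big)^{1/p}\in[0,\infty].
$$
By Minkowski's inequality, $D$ satisfies the triangle inequality. The *$p$-Wasserstein distance* $W_p(\mu,\nu)$ is the infimum of $D(U,V)$ over all couplings, that is, all pairs with $U\sim\mu$ and $V\sim\nu$. This definition is all that we use about $W_p$.

A *decoder* is a map $G:\mathcal Z\to\mathcal X$, and $P_G:=G_\#P_Z$ is the law of $G(Z)$ for $Z\sim P_Z$. If $G$ is $\gamma$-Lipschitz, then $D(G(U),G(V))\le\gamma D(U,V)$, where $0\cdot\infty=0$.

An *encoder* is a Markov kernel $Q(\cdot\,|x)$ from $\mathcal X$ to $\mathcal Z$. Maps $\mathcal X\to\mathcal Z$ are the *deterministic* encoders. Let $X\sim P_X$ and $Z\sim Q(\cdot\,|X)$. The law $Q_Z$ of $Z$ is the *aggregated posterior*, and the objective is
$$
J(Q):=D(X,G(Z))+\gamma\, W_p(Q_Z,P_Z). \tag{1}
$$

As in Patrini et al. (2019, Appendix C), a class $\mathcal F$ of encoders *contains universal approximators* if, for every map $q:\mathcal X\to\mathcal Z$ and every $\varepsilon>0$, some $Q\in\mathcal F$ satisfies
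$$
D(Z,q(X))\le\varepsilon,\qquad X\sim P_X,\quad Z\sim Q(\cdot\,|X). \tag{2}
$$

### 2.2 THE CONSTRAINED OBJECTIVE

The original proof is built on the identity
$$
W_p(P_X,P_G)=\inf_{q:\ q_\#P_X=P_Z} D\big(X,G(q(X))\big),\qquad X\sim P_X, \tag{3}
$$
which is Theorem A.1 of Patrini et al. (2019) for the cost $d^p$. Eq. 3 asks for more than the penalized objective needs. A transport map from $P_X$ to $P_G$ may fail to factor through any admissible $q$ (Example D.1). If $\mathcal Z$ is not complete, there may be no admissible $q$ at all (Example D.2). We do not use Eq. 3.

### 2.3 THE THEOREM AND THE NEW ARGUMENT

**Theorem 2.1** (stated by Patrini et al., 2019). *Suppose that $P_X$ gives zero mass to every point and that $G$ is $\gamma$-Lipschitz. Let $P_Z$ be any prior, and let $\mathcal F$ be any class of encoders that contains universal approximators. Then, in $[0,\infty]$,*
$$
W_p(P_X,P_G)=\inf_{Q\in\mathcal F}\Big\{\big(\mathbb E_{X\sim P_X}\mathbb E_{Z\sim Q(\cdot|X)}\,d(X,G(Z))^p\big)^{1/p}+\gamma\,W_p(Q_Z,P_Z)\Big\}. \tag{4}
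$$
*When $\mathcal X$ and $\mathcal Z$ are Euclidean spaces with the norm $\|\cdot\|_p$ and $P_Z$ has a finite $p$-th moment, Eq. 4 holds for the class of deterministic neural networks and for every larger class.*

The activation of the networks may be any bounded non-constant function or any non-affine Lipschitz function. This includes the sigmoid, tanh and ReLU.

The moment condition is customary for $W_p$ and is not written out in the original statement. The assertion about networks is false without it (Example D.3). The first assertion needs no moment condition.

Appendices A and B contain the whole proof. It has the following four parts, where $[\,\cdot\,]$ denotes rounding to a countable set with error at most $\varepsilon$.

i.) If a countably valued label has the correct distribution, we can sample a variable *conditionally on having that label* (Lemma A.1). Attaching a coupling of $Q_Z$ and $P_Z$ to the rounded output of an encoder gives $W_p(P_X,P_G)\le J(Q)$.

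ii.) For the converse, take any coupling $(X,Y)$ of $P_X$ and $P_G$. The same lemma gives $Z\sim P_Z$ with $[G(Z)]=[Y]$.

iii.) Cut each rounding cell of $\mathcal X$ into pieces, one for each value of $[Z]$. Resample $X$ in the piece of its own cell that belongs to $[Z]$ (Lemma A.2). The new point $X'\sim P_X$ is close to $X$ and *determines* $[Z]$.

iv.) Approximate the map $X'\mapsto[Z]$ by some $Q\in\mathcal F$, with output $Z'$. Then $Z'$ is close to $Z$, so the penalty is small. Along the path
$$
X',\quad X,\quad Y,\quad G(Z),\quad G(Z')
$$
every step except the one from $X$ to $Y$ has size $O(\varepsilon)$, which bounds the reconstruction error.

## 3 RELATED WORK

Bousquet et al. (2017) and Tolstikhin et al. (2018) proved the analogue of Eq. 3 for probabilistic encoders. Patrini et al. (2019) formulated Theorem 2.1. The estimate in part i.) is theirs, rewritten here for random variables, and so is the appeal to Hornik (1991) for neural networks. Lee et al. (2024, Theorem 2.1) located the error in the derivation of Eq. 3 and proved that identity for injective decoders.

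A correct proof for non-injective decoders on Polish spaces can be assembled from the literature. The shortest one we know has three stages:

1. Lift a coupling of $P_X$ and $P_G$ to a coupling of $P_X$ and $P_Z$ (Bousquet et al., 2017, Theorem 1).
2. Replace it by a map, using either Pratelli (2007) or the construction of Lacker (2018, Proposition 2.7) with cells of small diameter. This gives Eq. 3.
3. Continue with Appendix C of Patrini et al. (2019).

Table 1 compares what the three routes rely on.

| Task | Patrini et al. | Assembled route | This paper |
|---|---|---|---|
| Pass from $P_G$ to $P_Z$ | right inverse of $G$ (invalid in general) | disintegration along $G$ | Lemma A.1 |
| Remove the randomness | Monge–Kantorovich equality | the same, or Borel isomorphism on each cell | intermediate value theorem on each cell |
| Combine the errors | triangle inequality for $W_p$ | triangle inequality for $W_p$ | Lemma A.1 and Minkowski |
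| Requires Eq. 3 | yes | yes | no |

*Table 1: Ingredients of the proofs of Theorem 2.1.*

Appendix C shows what is saved. Recovering Eq. 3 from our proof takes an additional infinite sequence of refinements and the completeness of $\mathcal Z$.

The individual devices we use are classical. Clément and Desch (2008) used countable discretization in place of disintegration to prove the triangle inequality for $W_p$ on separable spaces, and Lemma A.1 is gluing of this discrete kind. Approximating a coupling by a map, cell by cell, appears in Gangbo (1999), Ambrosio (2003), Pratelli (2007) and Lacker (2018). The last of these is the closest to Lemma A.2. The use of non-atomicity to remove randomization goes back to Dvoretzky et al. (1951). That a non-atomic measure can be cut into prescribed masses is due to Sierpiński (1922), and we reprove it with the coding function of Szpilrajn (1938). Our contribution is the arrangement of these devices into a direct proof of the penalized identity.

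## 4 CONCLUSION

The identity behind the Sinkhorn autoencoder follows from rounding and resampling, without any theorem of optimal transport. The difficulties of the earlier argument come from matching the prior exactly, which the objective does not require.

## A ROUNDING AND RESAMPLING

Fix $\varepsilon>0$ and a dense sequence in each of $\mathcal X$ and $\mathcal Z$. For a point $s$ of either space, let $[s]$ be the first term of the sequence within distance $\varepsilon$ of $s$. This map is Borel and has countable range. If $[s]=[t]$, then $d(s,t)\le2\varepsilon$.

Equalities between random variables are understood almost surely.

**Lemma A.1.** *Let $L$ be a random variable with countably many values. Let $\mu$ be a distribution on a space $S$, and let $f$ be a measurable map on $S$ such that $f_\#\mu$ is the law of $L$. Then the probability space can be enlarged to carry some $V\sim\mu$ with $f(V)=L$.*

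*Proof.* Let $(\Omega,\mathbb P)$ be the given probability space. Equip $\Omega\times S$ with the measure
$$
\sum_{\ell:\ \mathbb P(L=\ell)>0}\mathbb P(\,\cdot\cap\{L=\ell\})\otimes\mu(\,\cdot\mid f=\ell),
$$
and let $V$ be the second coordinate. The first marginal is $\mathbb P$. The second is $\mu$, because $\mathbb P(L=\ell)=\mu(f=\ell)$. The $\ell$-th term is concentrated on $\{L=\ell=f(V)\}$. ∎

**Lemma A.2.** *Let $X\sim P_X$, where $P_X$ gives zero mass to every point. Let $C$ be a random element of $\mathcal Z$ with countably many values, defined on the same probability space. Then there are a map $q:\mathcal X\to\mathcal Z$ and, on an enlarged space, some $X'\sim P_X$ with*
$$
[X']=[X]\qquad\text{and}\qquad q(X')=C.
$$

*Proof.* List as $B_1,B_2,\dots$ the balls of $\mathcal X$ with rational radius and centre in the dense sequence. They separate points, so the Borel function $h:=\sum_n3^{-n}\mathbf 1_{B_n}$ is injective, with values in $[0,1)$. Its level sets are therefore $P_X$-null. Hence, for any Borel set $A$, the function $t\mapsto P_X(A\cap\{h<t\})$ rises continuously from $0$ to $P_X(A)$ on $[0,1]$.

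Let $m_1,m_2,\dots\ge0$ have sum $P_X(A)$. Put $t_0=0$, and let $t_k\in[0,1]$ be the first point at which this function equals $m_1+\dots+m_k$. The sets $A\cap\{t_{k-1}\le h<t_k\}$ cut $A$ into pieces of masses $m_k$. The null remainder is added to the first piece.

Cut each cell $\{x:[x]=a\}$ in this way into pieces of masses $\mathbb P([X]=a,\,C=c)$, one for each value $c$ of $C$. Set $q=c$ on the piece belonging to $c$. Under $P_X$, the map $x\mapsto([x],q(x))$ then has the law of $([X],C)$. Apply Lemma A.1 to this map and this label. ∎

## B PROOF OF THE IDENTITY

*Proof of Theorem 2.1.* We show that $W_p(P_X,P_G)=\inf_{Q\in\mathcal F}J(Q)$.

**Every encoder satisfies $W_p(P_X,P_G)\le J(Q)$.** Let $X\sim P_X$ and $Z\sim Q(\cdot\,|X)$, and let $\Gamma$ be any joint law with marginals $Q_Z$ and $P_Z$. Lemma A.1 gives $(U,V)\sim\Gamma$ with $[U]=[Z]$. Since $G(V)\sim P_G$,
$$
W_p(P_X,P_G)\le D(X,G(V))\le D(X,G(Z))+2\gamma\varepsilon+\gamma D(U,V).
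$$
Take the infimum over $\Gamma$ and let $\varepsilon\to0$.

**The class $\mathcal F$ satisfies $\inf_{\mathcal F}J\le W_p(P_X,P_G)$.** Let $(X,Y)$ be any coupling of $P_X$ and $P_G$. Since $Y\sim G_\#P_Z$, Lemma A.1 gives $Z\sim P_Z$ with $[G(Z)]=[Y]$. Lemma A.2 gives a map $q$ and some $X'\sim P_X$ with $[X']=[X]$ and $q(X')=[Z]$.

Choose $Q\in\mathcal F$ satisfying Eq. 2 for this $q$, and draw $Z'\sim Q(\cdot\,|X')$. Then $(Z',Z)$ is a coupling of $Q_Z$ and $P_Z$, and
$$
D(Z',Z)\le D(Z',q(X'))+D([Z],Z)\le2\varepsilon .
$$
Consequently,
$$
\begin{aligned}
J(Q)&\le D(X',G(Z'))+\gamma D(Z',Z)\\
&\le D(X',X)+D(X,Y)+D(Y,G(Z))+2\gamma D(Z',Z)\\
&\le D(X,Y)+4(1+\gamma)\varepsilon .
\end{aligned} \tag{5}
$$
Take the infimum over $(X,Y)$ and let $\varepsilon\to0$. This proves Eq. 4.

**Neural networks.** We used Eq. 2 only for the map $q$ above. Since $q(X')=[Z]$ is within $\varepsilon$ of $Z$, the coordinates of $q$ lie in $L^p(P_X)$ whenever $P_Z$ has a finite $p$-th moment.

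Hornik (1991, Theorem 1) states the following. If $g:\mathbb R\to\mathbb R$ is bounded, measurable and non-constant, and $\mu$ is a finite Borel measure on $\mathbb R^n$, then the functions $x\mapsto g(w\cdot x+b)$ span a dense subspace of $L^p(\mu)$ for $1\le p<\infty$. Applied to each coordinate of $q$, this gives a deterministic network satisfying Eq. 2.

If the activation $g$ is Lipschitz and not affine, apply the same theorem to a non-constant difference $g(\cdot+s)-g(\cdot)$, which is bounded and is computed by two units. Such an $s$ exists, since otherwise $g-g(0)$ would be additive and continuous, hence linear. ∎

**Remark B.1.** The proof applies to arbitrary metric spaces, provided that $P_X$, $P_Z$ and the aggregated posteriors are each concentrated on a separable subset. In each half of the proof, choose the sequences dense in the subsets that carry the rounded variables, and ignore null sets. A Borel distribution on a metric space can fail to be concentrated on a separable subset only if real-valued measurable cardinals exist (Marczewski and Sikorski, 1948).

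## C THE CONSTRAINED IDENTITY AS A COROLLARY

This appendix and the next are not needed for Theorem 2.1.

**Corollary C.1.** *Let $P_X$ and $G$ be as in Theorem 2.1. If $\mathcal Z$ is complete, then Eq. 3 holds, whether or not $G$ is injective.*

*Proof.* If $q_\#P_X=P_Z$, then $(X,G(q(X)))$ is a coupling of $P_X$ and $P_G$. This gives "$\le$".

For the converse, take $(X,Y)$, $Z$, $X'$ and $q_0:=q$ from the second half of Appendix B. The path $X',X,Y,G(Z),G([Z])$ shows that $q_0$ has reconstruction error at most $D(X,Y)+(4+\gamma)\varepsilon$.

Let $[\,\cdot\,]_n$ denote rounding at scale $2^{-n}\varepsilon$. Suppose that $q_n(X)$ has the law of $[Z]_n$, as it does for $n=0$. As in Lemma A.2, cut each set $\{q_n=a\}$ into pieces of masses $\mathbb P([Z]_n=a,\,[Z]_{n+1}=c)$. Set $q_{n+1}=c$ on the piece belonging to $c$. Then $(q_n(X),q_{n+1}(X))$ has the law of $([Z]_n,[Z]_{n+1})$, so
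$$
d(q_n,q_{n+1})\le\tfrac32\,2^{-n}\varepsilon\qquad P_X\text{-almost everywhere}.
$$
By completeness, $q_n$ converges almost everywhere to a Borel map $q_\infty$ with $d(q_0,q_\infty)\le3\varepsilon$. Since $[Z]_n\to Z$, the law of $q_\infty(X)$ is $P_Z$. The reconstruction error of $q_\infty$ is at most $D(X,Y)+4(1+\gamma)\varepsilon$, and both $(X,Y)$ and $\varepsilon$ were arbitrary. ∎

## D THREE EXAMPLES

In each example $\gamma=1$ and $P_G=P_X$, so that $W_p(P_X,P_G)=0$. Lebesgue measure is written $\lambda$.

**Example D.1 (a transport map need not factor through the prior).** Let $P_X$ be uniform on $[0,1]$, let $P_Z$ be uniform on $[-1,1]$, and let $G(z)=|z|$. The identity map transports $P_X$ to $P_G$.

Suppose that $G\circ q$ is the identity almost everywhere. Up to a null set, $q(x)=x$ on some Borel set $E\subset[0,1]$ and $q(x)=-x$ on its complement. So $q_\#P_X$ is concentrated on $E\cup-([0,1]\setminus E)$, a set of $P_Z$-measure $1/2$. Hence $q_\#P_X\ne P_Z$. This is an instance of the obstruction noted by Lee et al. (2024).

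**Example D.2 (Eq. 3 can fail where Theorem 2.1 holds).** Let $\mathcal X=[0,1]$ and $P_X=\lambda$. Let $\mathcal Z\subset[0,1]$ have outer measure one and inner measure zero. Define $P_Z(B\cap\mathcal Z):=\lambda(B)$ for Borel $B\subset[0,1]$, and let $G$ be the inclusion.

Suppose that $q_\#P_X=P_Z$. By Lusin's theorem, $q$ is continuous on some compact $K$ with $\lambda(K)>0$. Then $q(K)$ is a compact subset of $\mathcal Z$ with
$$
\lambda(q(K))=P_Z(q(K))\ge\lambda(K)>0,
$$
which contradicts inner measure zero. The infimum in Eq. 3 is therefore over the empty set.

**Example D.3 (networks need a moment condition).** Let $\mathcal X=\mathcal Z=\mathbb R$, let $P_Z$ be the standard Cauchy distribution, let $G=\arctan$, and let $P_X$ be uniform on $(-\pi/2,\pi/2)$. A network $Q$ with bounded or Lipschitz activation is bounded on this interval, so $Q_Z$ has bounded support. The Cauchy distribution has no finite $p$-th moment for $p\ge1$. Thus $W_p(Q_Z,P_Z)=\infty$ and $J(Q)=\infty$ for every network $Q$.
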